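# Fundamental Limits of End-to-End Linkage in Pooled-DNA Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ genomes are sequenced in one untagged pool, exact assembly fails once two of them share an identical region that no read bridges. We ask how many such regions it takes before the reads stop revealing which left end of the genome belongs with which right end. We assume noiseless aligned reads, independent SNPs, and a common read rate greater than half the rate at which two individuals differ. The pool size $M$ tends to infinity and is at most a small exponential of the read length.

Let $T$ be the expected number of unbridged regions. We prove that the linkage of a group of $k=M^{\beta+o(1)}$ individuals disappears abruptly at $T=c(\beta)M\log M$, where

$$c(\beta)=\inf_{0<\alpha\le1}\frac{\beta+\alpha}{2(1-2^{-\alpha})}.$$

This constant rises from $1/(2\log 2)$ for one individual to $2$ for the whole pool. For $\beta>1/\log 2-1$, we locate the transition at $M\log(Mk)+O(M)$ and show that it has a Gaussian profile. The proof reduces the reads to a random switching network with known wiring, for which we establish the same threshold and profile.

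## 1 Introduction

Pooling lowers the cost of sequencing, but it discards the identity of the donor of each read. Najafi et al. [1] showed that noiseless reads of $M$ closely related genomes can be assembled when two conditions hold. Every individual's SNPs must be covered, and every identical region of two individuals must be bridged. An unbridged region allows the two genomes to be interchanged on one side of it.

One such region defeats exact assembly, yet it hides only one bit. This paper studies what happens as these regions accumulate. Suppose an observer knows a short stretch of an individual's genome at one end. When do the pooled reads cease to say anything about that individual's other end? Does a group of individuals become untraceable as soon as each of its members does? These questions determine how much long-range phase a failed assembly retains. They also bear on the use of pooling for privacy [2].

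Earlier work on sequencing several genomes, including [1], [3] and [4], concerns exact reconstruction. Poisson approximation of the repeats that obstruct reconstruction goes back to Arratia et al. [5]. We use it in a regime where the number of obstructions diverges and their joint effect is the object of study.

This effect turns out to be that of a *switching network*: a known sequence of random pairs, each interchanged or not according to a hidden fair coin. If the pairs were hidden too, this would be a lazy version of the shuffle of Diaconis and Shahshahani [6]. With the pairs known, the law of one particle is the repeated averaging process. Chatterjee, Diaconis, Sly and Zhang [7] proved that it has cutoff at $M\log M/(2\log2)$, and [8] treats block averages. For the whole permutation, Czumaj [9] studied mixing by switching networks, and Mironov [10] recently proved that $2M\log M+O(M)$ known random switches suffice.

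The one-particle threshold and the upper bound for $M$ particles are therefore not new. We determine the threshold for every group size between these extremes. For all large groups, including the whole permutation, we also obtain the exact limiting distance. To our knowledge, the threshold curve, this limit profile and the reduction from pooled reads are new.

Section 2 gives the model and Section 3 states the results. Section 4 reduces the reads to a network. Sections 5 and 6 treat small and large groups, and Section 7 concludes. The lemmas of Section 6 are proved in the Appendix.

## 2 Basic Definitions and Notations

Logarithms are natural. The standard normal distribution function is $\Phi$, and $C$ denotes constants that may change from line to line.

### 2.1 Population and Reads

We use the noiseless model of [1], placed on the real line. SNP loci form a Poisson process of rate $p$. Each locus has an allele frequency vector $q$, drawn independently from a fixed law. Given $q$, the $M$ individuals draw their alleles independently. Assume $\eta=\mathbb E\sum_b q_b^2<1$. The *discriminating SNPs* of a pair, where its two members differ, then have rate $\mu=p(1-\eta)$.

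The read starts of each individual form an independent Poisson process of rate $\lambda$. A read starting at $s$ reports $s$ and its owner's alleles on $[s,s+L]$, but not the owner. The data $\mathcal R$ consist of the loci, their frequency vectors, and the reads starting in $[-L,G]$.

### 2.2 Gaps

An *identical region* of $\{i,j\}$ is an interval $(a,b)$ between consecutive discriminating SNPs of that pair. We call it a *gap* if no read of $i$ or $j$ starts in $[b-L,a]$. For a fixed pair, gaps of length $y=b-a$ have intensity

$$\mu^2e^{-\mu y-2\lambda(L-y)_+}\,da\,dy. \tag{1}$$

The expected number of gaps beginning in $[0,G]$ is therefore

$$T=\binom M2G\mu\,\mathcal P_2,\qquad \mathcal P_2=\frac{2\lambda e^{-\mu L}-\mu e^{-2\lambda L}}{2\lambda-\mu}.$$

This is exactly the upper bound on the bridging error probability given in [1].

### 2.3 Linkage Problem

Let $X_m^-$ and $X_m^+$ be the alleles of individual $m$ on $[0,L]$ and $[G-L,G]$. Let $\pi$ be an independent uniform permutation of $\{1,\dots,M\}$. For $1\le k\le M$, define the *linkage distance* $D_k$ as the total variation distance between the laws of

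$$\big(\mathcal R,(X_m^-,X_m^+)_{m\le k}\big)\quad\text{and}\quad\big(\mathcal R,(X_m^-,X_{\pi(m)}^+)_{m\le k}\big).$$

If $D_k\to1$, the reads distinguish the true pairings of $k$ individuals from random ones. If $D_k\to0$, no test can do so.

**Assumption (A).** The parameters $p$, $\lambda$ and the law of $q$ are fixed, with $2\lambda>\mu$. Moreover, $M\to\infty$ and $M\le e^{\delta L}$. Here $\delta>0$ is the constant of Theorem 3, which depends only on the fixed parameters.

### 2.4 Switching Networks

Place particle $i$ at site $i$, for $1\le i\le M$. At step $s$, a pair of sites $e_s$ is given, and its two particles are interchanged with probability $1/2$. Let $\sigma_t(i)$ be the site of particle $i$ after $t$ steps.

For fixed pairs, let $d_k(e_1,\dots,e_t)$ be the total variation distance between $(\sigma_t(1),\dots,\sigma_t(k))$ and a uniform $k$-tuple of distinct sites. Let $d_k(t)$ be its mean over independent uniform pairs. It is nonincreasing in $t$ and nondecreasing in $k$.

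## 3 Summary of Results

Throughout, $k=M^{\beta+o(1)}$ with $\beta\in[0,1]$ fixed. Put

$$c(\beta)=\inf_{0<\alpha\le1}\frac{\beta+\alpha}{2(1-2^{-\alpha})},\qquad \beta_*=\frac1{\log2}-1\approx0.443.$$

The function $\beta+\alpha-2(1+\beta)(1-2^{-\alpha})$ is convex in $\alpha$. It vanishes at $\alpha=1$, with slope $1-(1+\beta)\log2$. Hence $c(\beta)=1+\beta$ for $\beta\ge\beta_*$, and $c(\beta)<1+\beta$ otherwise. Also $c(0)=1/(2\log2)$.

**Theorem 1 (Linkage Threshold).** *Assume (A), and let $T\sim cM\log M$ with $c>0$ fixed. Then $D_k\to1$ if $c<c(\beta)$, and $D_k\to0$ if $c>c(\beta)$.*

**Theorem 2 (Transition Profile).** *Assume (A) and $\beta>\beta_*$. If $T=M\log(Mk)+(x+o(1))M$ with $x\in\mathbb R$ fixed, then*

$$D_k\to2\Phi\big(\tfrac12e^{-x/2}\big)-1.$$

In terms of genome length, the linkage is lost at

$$G\sim c(\beta)\Big(1-\frac{\mu}{2\lambda}\Big)\frac{2\log M}{\mu M}\,e^{\mu L}.$$

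Exact assembly begins to fail when $T$ is of order one. One individual remains traceable until $T\approx0.72\,M\log M$. The pairing of the whole pool remains detectable until $T\approx2M\log M$, over a genome $4\log2\approx2.77$ times as long. The last threshold is not explained by counting: $T$ hidden bits already exceed $\log_2M!$ at $T\approx1.44\,M\log M$.

The proofs exhibit two mechanisms. Below $\beta_*$, a group is detected through a few members that met unusually few gaps. Above $\beta_*$, it is detected by adding up weak evidence from all its members.

Theorems 1 and 2 follow from the next two results, because a Poisson variable of mean $T=O(M\log M)$ equals $T+o(M)$ in probability.

**Theorem 3 (Reduction to a Network).** *Fix $p$, $\lambda$ and the law of $q$, with $2\lambda>\mu$. There is $\delta>0$ with the following property. If $M$ is large, $M\le e^{\delta L}$ and $1\le T\le M^2$, then for all $k$,*

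$$|D_k-\mathbb E\,d_k(N)|\le e^{-\delta L},\qquad N\sim\mathrm{Poisson}(T).$$

**Theorem 4 (Mixing of a Known Network).** *Let $M\to\infty$.*

*(a) If $t\sim cM\log M$, then $d_k(t)\to1$ for $0<c<c(\beta)$, and $d_k(t)\to0$ for $c>c(\beta)$.*

*(b) If $\beta>\beta_*$ and $t=M\log(Mk)+(x+o(1))M$, then $d_k(t)\to2\Phi(e^{-x/2}/2)-1$.*

## 4 Linkage Analysis: From Reads to Switches

This section proves Theorem 3. Write $\omega$ for the full configuration, including all alleles and read owners. Null events, such as a read starting exactly at a SNP, are ignored. The constant $\kappa\in(0,\mu]$ depends only on the fixed parameters and may be decreased as needed.

### 4.1 Clean Gaps

The *zone* $Z$ of a gap $(a,b)$ of $\{i,j\}$ is the closed interval with endpoints $a$ and $b-L$. Every read of $i$ or $j$ starting in $Z$ lies inside $(a,b)$. When $b-L<a$, there are no such reads.

Call the gap *$K$-clean* if $|Z|\le L/4$ and every open interval $I\subset[a-KL,b+KL]$ of length $L/4$ satisfies the following conditions.

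1. $I$ contains a discriminating SNP of every pair other than $\{i,j\}$.
2. $I$ contains a read start of every individual other than $i$ and $j$.
3. If $I$ misses $(a,b)$, it contains a discriminating SNP of $\{i,j\}$. If $I$ misses $Z$, it contains read starts of both $i$ and $j$.

For $K\ge3$, a $K$-clean gap has no other gap within distance $(K-2)L$. Indeed, any other identical region $(a',b')$ that close has length at most $L/4$. Its bridging window $[b'-L,a']$ thus has length at least $3L/4$, and contains an interval of length $L/4$ that misses $Z$. Conditions 2 and 3 supply a bridging read.

Call a gap *inner* if it meets $[-L,G]$. Let $\mathcal G$ be the event that both of the following hold.

- Every open interval of length $L/4$ within $10L$ of $0$ or $G$ contains a discriminating SNP of each pair and a read start of each individual.
- Every inner gap is $3$-clean, and is more than $10L$ away from $0$, from $G$, and from all other gaps.

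**Lemma 1.** *The expected number of gaps that begin in $[0,G]$ and are not $20$-clean is at most $CTM^2e^{-\kappa L}$. Moreover, $\Pr(\mathcal G^c)\le CM^4e^{-\kappa L}$.*

*Proof.* By (1), the gaps with $|Z|>L/4$ carry a fraction at most $C(e^{-\mu L/4}+e^{-(2\lambda-\mu)L/4})$ of the intensity.

Now condition on a gap $(a,b)$ of $\{i,j\}$ with $|Z|\le L/4$. The following remain unconditioned Poisson processes: the SNPs at which $i$ and $j$ agree, their discriminating SNPs outside $[a,b]$, and all read starts except those of $i,j$ in $Z$. For any other pair, the SNPs that discriminate it but not $\{i,j\}$ have a positive rate, bounded below independently of $M$.

Every interval of length $L/4$ contains a cell of a grid of mesh $L/8$. A union bound over $O(1)$ cells and $O(M^2)$ pairs and individuals shows that $20$-cleanliness fails with probability at most $CM^2e^{-\kappa L}$.

The same grid argument handles the first requirement of $\mathcal G$. Finally, the expected number of gaps within $11L$ of $0$ or $G$ is $O(M^2Le^{-\mu L})$, and $20$-clean gaps are isolated. ∎

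### 4.2 What the Reads Cannot Reveal

At an inner gap $(a,b)$ of $\{i,j\}$, consider two operations.

- A *swap* interchanges the alleles of $i$ and $j$ to the right of $a$. It also interchanges their ownership of the reads starting to the right of $Z$.
- A *reassignment* moves one read starting in $Z$ from $i$ to $j$, or conversely.

**Lemma 2.** *These operations are probability-preserving involutions of $\mathcal G$. They preserve $\mathcal R$, the left ends $X_m^-$, and the positions of all gaps.*

*Proof.* A read of $i$ or $j$ starting to the left of $Z$ ends before $b$. One starting in $Z$ lies in $(a,b)$, and one starting to the right of $Z$ starts after $a$. In each case its content is preserved.

An operation changes nothing to the left of $a$, and at most renames $i$ and $j$ to the right of $b$. An interval of length $L/4$ lies either to the left of $b$ or to the right of $a$. Its alleles are therefore unchanged or renamed, and the gap remains $3$-clean.

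The pair $\{i,j\}$ keeps its discriminating SNPs and its combined set of read starts, so it keeps its gaps. For any other pair, no gap meets $[a-L,b+L]$ before or after the operation, by cleanliness. Identical regions missing that interval, and their bridging reads, are at most renamed. Hence the gap positions and $\mathcal G$ are preserved.

Given the loci, the frequency vectors and the unlabelled starts, alleles and owners are independent marks with laws symmetric in the individuals. On the event that a given interval is a gap of a given pair, each operation is a fixed relabelling of these marks that preserves the event. It therefore preserves probability. ∎

For $\omega\in\mathcal G$, let $[\omega]$ be its finite orbit under these operations. By Lemma 2, $\omega$ is uniform on its orbit given $[\omega]$. A member of the orbit is specified by one bit for each inner gap and one bit for each read of its pair starting in its zone.

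Let $e_1,\dots,e_n$ be the pairs of the inner gaps of $\omega$, from left to right. The conditional law $\nu$ of the first $k$ right ends given the orbit is that of $(X^+_{\sigma_n(m)}(\omega))_{m\le k}$, where $\sigma_n$ is produced by this network. The $M$ right ends are distinct. After randomization by $\pi$, the conditional law is instead uniform on their $k$-tuples. Revealing the orbit can only increase total variation, so

$$D_k\le\mathbb E\big[\mathbf 1_{\mathcal G}\,d_k(e_1,\dots,e_n)\big]+\Pr(\mathcal G^c). \tag{2}$$

### 4.3 What the Reads Do Reveal

**Lemma 3.** *On $\mathcal G$, the law $\nu$ and the set of right ends are functions of $(\mathcal R,X_1^-,\dots,X_k^-)$.*

*Proof.* We use a variant of the greedy algorithm of [1]. Group the reads starting in $[-L,-L/2]$ by their alleles on $[-L/2,0]$. On $\mathcal G$, this gives the $M$ true classes.

Process the remaining reads from left to right. Among the classes whose last read agrees with the new read on their overlap, choose the one whose last read starts latest. An empty overlap counts as agreement.

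We claim that, at every stage, the classes are the true ones for some $\omega'\in[\omega]$. Suppose that a read starting at $s$, owned by $i$ in $\omega'$, is assigned to $j\ne i$. Class $i$ was eligible, so the last read of $j$ starts after the last read of $i$.

Let $(a,b)$ be the identical region of $\{i,j\}$ containing $s$. The last read of $j$ cannot reach $b$, since it would disagree there with the new read. Thus no read of $i$ or $j$ starts in $[b-L,s)$, and $(a,b)$ is an inner gap. If $s<b-L$, reassign the new read. Otherwise it is the first read of $i$ or $j$ to the right of $Z$, and we swap. Either operation gives the new read to $j$ and keeps all earlier owners. This proves the claim.

On $\mathcal G$, the reads of each individual cover $[0,L]$, $[G-L,G]$ and every inner gap, including its endpoints. Indeed, consecutive starts there are at most $3L/4$ apart. The classes therefore show all the ends of $\omega'$.

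They also show its inner gaps. These are exactly the intervals in $[0,G]$ that two classes both cover, exhibit as an identical region, and fail to bridge. Finally, $X_1^-,\dots,X_k^-$ identify the first $k$ classes. The names of the other classes do not affect $\nu$. ∎

Consider the test that accepts a $k$-tuple of right ends when its $\nu$-probability exceeds its uniform probability. By Lemma 3, it gives

$$D_k\ge\mathbb E\big[\mathbf 1_{\mathcal G}\,d_k(e_1,\dots,e_n)\big]-\Pr(\mathcal G^c). \tag{3}$$

### 4.4 Poisson Approximation

We use [11, Theorem 2]. Suppose each indicator $I_\alpha$, of mean $p_\alpha$, is independent of the indicators outside a neighbourhood $\mathcal N_\alpha$. Then the family is within total variation $2(b_1+b_2)$ of independent Poisson variables with the same means, where

$$b_1=\sum_\alpha\sum_{\alpha'\in \mathcal N_\alpha}p_\alpha p_{\alpha'},\qquad b_2=\sum_\alpha\sum_{\alpha'\in \mathcal N_\alpha\setminus\{\alpha\}}\mathbb E I_\alpha I_{\alpha'}.$$

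For $\delta\le\mu/8$, the assumption $T\ge1$ forces $G/L\to\infty$. Divide $[0,G]$ into $\lceil G/L\rceil$ equal cells. For $\alpha=(\text{cell},\text{pair})$, let $I_\alpha$ indicate that a gap of this pair, of length at most $5L/4$, begins in this cell. This depends only on the configuration within $2L$ of the cell. Let $\mathcal N_\alpha$ consist of the $O(M^2)$ indices whose cells are within $4L$.

All $p_\alpha$ are equal and at most $L\mu\mathcal P_2$, so $b_1\le CTM^2Le^{-\mu L}$. If two neighbouring indicators equal one, the corresponding gaps are not $20$-clean. Lemma 1 thus gives $b_2\le CTM^4e^{-\kappa L}$, and also $0\le T-\sum p_\alpha\le CTM^2e^{-\kappa L}$.

On $\mathcal G$, listing the nonzero indicators by cell gives $(e_1,\dots,e_n)$. Listing the Poisson points, in random order within each cell, gives a Poisson number of independent uniform pairs. Together with (2) and (3), this yields

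$$|D_k-\mathbb Ed_k(N)|\le CM^6e^{-\kappa L}.$$

Taking $\delta=\kappa/8$ proves Theorem 3. ∎

## 5 Linkage Analysis: Small Groups

From now on, the pairs $e_s$ are independent and uniform. Let $\mathbb P$ be the law of the network started at the identity. Let $\mathbb Q$ be its law when started at an independent uniform permutation. Then $d_k(t)$ is the distance between the two laws of

$$\mathcal O_t=(e_1,\dots,e_t,\sigma_t(1),\dots,\sigma_t(k)).$$

Let $P_s(i,\cdot)$ be the $\mathbb P$-law of $\sigma_s(i)$ given the pairs. Each step replaces two entries of this vector by their average.

Let $n_i$ be the number of switches met by particle $i$. At each step, the two particles meeting the switch form a uniform pair, independent of the past. Hence $n_i\sim\mathrm{Bin}(t,2/M)$. The vector $(n_i)$ is a sum of independent indicator vectors of uniform pairs, so it is negatively associated [12]. In particular, $\mathrm{Cov}(f(n_i),f(n_j))\le0$ for monotone $f$ and $i\ne j$.

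This section proves Theorem 4(a) for $\beta\le\beta_*$. For $\beta>\beta_*$, part (a) follows from part (b) by monotonicity in $t$.

### 5.1 Upper Bound

Let $c>c(\beta)$, and choose $\alpha\in(0,1]$ with $\beta+\alpha<2c(1-2^{-\alpha})$. Put

$$\Psi_s=\frac1M\sum_j\big(MP_s(i,j)\big)^{1+\alpha}-1.$$

Let $y,z$ be independent uniform samples from the $M$ numbers $MP_s(i,j)$, whose mean is one. The function

$$h(y)=y\big((y+1)^\alpha-y^\alpha\big)=\alpha\int_0^1y(y+u)^{\alpha-1}du$$

is concave, because the integrand has second derivative $(\alpha-1)(y+u)^{\alpha-3}(2u+\alpha y)\le0$. Two applications of Jensen's inequality give

$$\mathbb E(y+z)^{1+\alpha}=2\mathbb E\,y(y+z)^\alpha\le2\mathbb E\,y(y+1)^\alpha\le2\mathbb Ey^{1+\alpha}+2h(1).$$

Since $h(1)=2^\alpha-1$, this says that $\mathbb E(\frac{y+z}2)^{1+\alpha}-1\le2^{-\alpha}\Psi_s$. Averaging two independently chosen entries thus lowers $\Psi_s$ in expectation by at least $\frac2M(1-2^{-\alpha})\Psi_s$. Requiring distinct indices only increases this amount. As $\Psi_0\le M^\alpha$, we obtain

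$$\mathbb E\Psi_t\le M^\alpha e^{-2(1-2^{-\alpha})t/M}=o(1/k).$$

The relative entropy of $P_t(i,\cdot)$ with respect to the uniform law is at most $\alpha^{-1}\log(1+\Psi_t)\le\Psi_t/\alpha$. By Pinsker's inequality, $\prod_{i\le k}P_t(i,\cdot)$ is at expected distance $o(1)$ from the uniform product law.

The $k$ true particles can be coupled with $k$ particles that use separate coins, until two of them meet the same switch. Such a meeting has probability at most $t\binom k2/\binom M2=o(1)$, since $\beta<1/2$. Sampling $k$ sites with and without replacement differs by at most $k^2/M$. Hence $d_k(t)\to0$.

### 5.2 Lower Bound

We adapt the counting argument behind the one-particle bound of [7]. Let $c<c(\beta)$, and put

$$m=\lfloor\log_2M-\sqrt{\log M}\rfloor,\qquad \varphi=\mathbb P(n_1\le m).$$

Let $\Gamma_i$ be the set of endpoints of trajectories from site $i$ that meet at most $m$ switches. Given the pairs, each such trajectory has probability at least $2^{-m}$. Hence $\mathbb E|\Gamma_i|\le2^m\varphi$.

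Let $\Xi$ count the $i\le k$ with $\sigma_t(i)\in\Gamma_i$. Then $\mathbb E_{\mathbb Q}\Xi\le k2^m\varphi/M=o(k\varphi)$. Under $\mathbb P$, the count $\Xi$ dominates $\sum_{i\le k}\mathbf 1\{n_i\le m\}$, which has mean $k\varphi$ and variance at most $k\varphi$. Thus $d_k(t)\to1$ whenever $k\varphi\to\infty$.

If $c<1/(2\log2)$, then $\varphi\to1$, and the event $\sigma_t(1)\in\Gamma_1$ already separates the laws. Otherwise, by monotonicity in $t$, we may assume

$$\frac1{2\log2}<c<c(\beta)\le1+\beta\le\frac1{\log2}.$$

Then $\alpha=\log_2(2c\log2)$ lies in $(0,1)$. Stirling's formula for the binomial lower tail gives $\varphi=M^{-I+o(1)}$, where

$$I=2c-\frac1{\log2}-\frac{\log(2c\log2)}{\log2}=2c(1-2^{-\alpha})-\alpha.$$

The inequality $c<c(\beta)$ implies $I<\beta$, so $k\varphi\to\infty$. ∎

## 6 Linkage Analysis: Large Groups

This section proves Theorem 4(b), so we assume $\beta>\beta_*$. Put

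$$t_0=M\log(Mk),\qquad \rho=1-\frac1{M-1},\qquad V_s=k(M-1)\rho^s.$$

We say that $s$ is *in the window* if $|s-t_0|\le KM$, with $K$ fixed. There $V_s=(1+o(1))e^{-(s-t_0)/M}$.

Let $\Lambda_s$ be the likelihood ratio of $\mathcal O_s$ under $\mathbb P$ relative to $\mathbb Q$. We will show that it is asymptotically a function of

$$S_s=\sum_{i\le k}\big(MP_s(i,\sigma_s(i))-1\big).$$

The scheme is that of small subgraph conditioning [13]: find the limit of a statistic under both laws, and check that it accounts for the whole second moment of the likelihood ratio.

### 6.1 Evolution of the Statistic

Define $M\times M$ matrices by $A_s(i,j)=\mathbf 1\{i\le k\}(P_s(i,j)-1/M)$ and $B_s(i,j)=A_s(i,\sigma_s(j))$. Their row sums vanish, and $S_s=M\operatorname{tr}B_s$.

A step averages two columns of $A_s$. These columns are then equal, so the coin at that switch has no effect on $B_{s+1}$. Under both laws, therefore,

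$$B_{s+1}=B_s\big(I-\tfrac12ww^{\mathsf T}\big),\qquad w=\mathbf 1_u-\mathbf 1_v, \tag{4}$$

where $\{u,v\}$ is a uniform pair independent of the past $\mathcal F_s$.

On vectors with zero sum, $\mathbb E\,ww^{\mathsf T}$ acts as multiplication by $2/(M-1)$. It follows that

$$\mathbb E[S_{s+1}\mid\mathcal F_s]=\rho S_s.$$

It also follows that a step multiplies the expected squared norm of any zero-sum row vector by $\rho$, as in [7].

The following three lemmas are proved in the Appendix.

**Lemma 4.** *If $s=t_0+(y+o(1))M$, then $\limsup\mathbb E_{\mathbb Q}\Lambda_s^2\le\exp(e^{-y})$.*

**Lemma 5.** *For $s$ in the window, $\mathbb E_{\mathbb Q}S_s^2\le2V_s$. Under $\mathbb P$, we have $S_s=V_s+R_s+o_{\mathbb P}(1)$ with $\mathbb E_{\mathbb P}R_s^2\le CV_s$, where $C$ does not depend on $K$.*

**Lemma 6.** *Let $v_s=\mathrm{Var}(S_{s+1}\mid\mathcal F_s)$. There is $r>2$ such that, uniformly in the window,*

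$$\mathbb E_{\mathbb Q}|Mv_s-V_s|\to0,\qquad M\,\mathbb E_{\mathbb Q}|S_{s+1}-S_s|^r\to0.$$

### 6.2 Proof of Theorem 4(b)

Put $V=e^{-x}$, take $K>|x|+1$, and let $s_0=\lceil t_0-KM\rceil$. Then

$$S_t=\rho^{t-s_0}S_{s_0}+\sum_{s=s_0}^{t-1}\rho^{t-s-1}(S_{s+1}-\rho S_s). \tag{5}$$

The summands are martingale differences under both laws. By Lemma 6, the sum of their conditional variances converges in $\mathbb Q$-probability to

$$\int_{-K}^xe^{-2(x-y)}e^{-y}\,dy=V-e^{-2x-K}.$$

The sum of their conditional absolute $r$th moments converges to zero.

Both conditional moments at time $s$ are functions of $\mathcal O_s$, and they are the same functions under both laws. The process $\mathcal O_s$ also has the same transition rule under both laws. Hence the path $(\mathcal O_s)_{s_0\le s\le t}$ has likelihood ratio $\Lambda_{s_0}$. By Lemma 4 and Cauchy–Schwarz, both convergences hold in $\mathbb P$-probability as well.

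The martingale central limit theorem [14, Corollary 3.1] now shows that the sum in (5) converges to $\mathcal N(0,V-e^{-2x-K})$ under both laws.

By Lemma 5, the first term of (5) has second moment $O(e^{-2x-K})$ under $\mathbb Q$. Under $\mathbb P$, it equals $V+o_{\mathbb P}(1)$ plus an error with second moment of that order. Letting $K\to\infty$ gives

$$S_t\Rightarrow\mathcal N(0,V)\ \text{ under }\mathbb Q,\qquad S_t\Rightarrow\mathcal N(V,V)\ \text{ under }\mathbb P.$$

Let $\zeta\sim\mathcal N(0,V)$ and $\ell(z)=e^{z-V/2}$. Then $\ell$ is the density of the second limit relative to the first, and $\mathbb E\ell(\zeta)^2=e^V$. For bounded continuous $g$, expand the square and use Lemma 4 to obtain

$$\limsup\mathbb E_{\mathbb Q}\big(\Lambda_t-g(S_t)\big)^2\le e^V-2\mathbb E\,g(\zeta)\ell(\zeta)+\mathbb Eg(\zeta)^2=\mathbb E\big(\ell(\zeta)-g(\zeta)\big)^2.$$

Truncating $\ell$ makes the right side arbitrarily small. Consequently,

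$$d_k(t)=\tfrac12\mathbb E_{\mathbb Q}|\Lambda_t-1|\to\tfrac12\mathbb E|\ell(\zeta)-1|=2\Phi(\sqrt V/2)-1.\qquad∎$$

## 7 Conclusions

Under Assumption (A), the end-to-end linkage in a pool is asymptotically that of a random switching network. The bridging bound of [1] is the mean number of switches. The pool retains linkage long after exact assembly has failed, and large groups remain detectable well after each member has become untraceable.

We have not treated noisy reads, linkage disequilibrium, or the low-depth regime $2\lambda\le\mu$. Nor have we treated pools so large that gaps overlap, where block averages as in [8] may replace pairwise switches. For $0<\beta\le\beta_*$, we have found the threshold but not the shape of the transition.

## Appendix A: Proofs of the Lemmas in Section 6

We use Hoeffding's variance formula [15]. For a uniform permutation $\sigma$ and any array $g$, it implies

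$$\mathrm{Var}\sum_ig(i,\sigma(i))\le\frac1{M-1}\sum_{i,j}g(i,j)^2. \tag{6}$$

Matrix norms are Frobenius norms. Put $W_s=\|A_s\|^2$, so that $M\,\mathbb EW_s=V_s$.

### A.1 Proof of Lemma 4

This is the Fourier method of [6], applied to two copies of the network. The resulting upper bound for $k=M$ recovers the mixing bound of [10].

Run two copies with the same pairs and independent coins. Their relative permutation stays fixed when the coins agree. Otherwise it is multiplied by a uniform transposition.

The quantity $\mathbb E_{\mathbb Q}\Lambda_s^2$ is $M!/(M-k)!$ times the probability that this relative permutation fixes $1,\dots,k$. This is the trace of the $s$-step kernel on $k$-tuples, so

$$\mathbb E_{\mathbb Q}\Lambda_s^2=\sum_{\gamma\vdash M}m_\gamma f_\gamma\Big(\frac{1+r_\gamma}2\Big)^s.$$

Here $f_\gamma$ is the number of standard tableaux of shape $\gamma$. By Young's rule, $m_\gamma$ is the number of standard tableaux of skew shape $\gamma/(M-k)$. By Frobenius' formula, $r_\gamma\in[-1,1]$ is the sum of the contents of $\gamma$ divided by $\binom M2$.

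Let $j=M-\gamma_1$, and let $\bar\gamma$ be $\gamma$ without its first row. Choosing the entries below the first row gives $f_\gamma\le\binom Mjf_{\bar\gamma}$ and $m_\gamma\le\binom kjf_{\bar\gamma}$. Since $\sum_{\bar\gamma\vdash j}f_{\bar\gamma}^2=j!$, the shapes with a given $j$ have total weight at most $(Mk)^j/j!$, and none if $j>k$.

The content sum is at most $\binom{M-j}2+\binom j2$. It is also at most $M(\gamma_1-1)/2$. Hence

$$\frac{1+r_\gamma}2\le\min\Big\{1-\frac{j(M-j)}{M^2},\ 1-\frac j{2M}\Big\}.$$

For $j\le M/3$, the contribution is at most $(Mke^{-s/M})^je^{sj^2/M^2}/j!$. For fixed $j$, this bound tends to $e^{-yj}/j!$. For large $M$ and $1\le j\le M/3$, we have $e^{sj/M^2}\le M^{2.1j/M}\le2j^{0.8}$, as one checks separately for $j\le M^{0.9}$ and $j>M^{0.9}$. Dominated convergence therefore bounds the limiting total by $\exp(e^{-y})$.

Terms with $a=j/M>1/3$ occur only if $k>M/3$, and then $s=2M\log M+O(M)$. Each contributes at most

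$$e^MM^{aM}e^{-s(a/2+a^2/8)}=\exp\big(-\tfrac14a^2M\log M+O(M)\big).$$

Their sum tends to zero. ∎

### A.2 Proof of Lemma 5

The bound under $\mathbb Q$ follows from (6), since $S_s$ has conditional mean zero given the pairs.

Under $\mathbb P$, put $\theta=\rho/2$. For $i\le k$, write

$$B_s(i,i)=a_i+y_i,\qquad a_i=(1-1/M)\theta^{n_i},$$

where $n_i$ counts switches up to time $s$. Initially $y_i=0$. A step multiplies the conditional means of both $B_s(i,i)$ and $a_i$ by $\rho$, so the same holds for $y_i$.

When the pair in (4) is $\{i,j\}$, the value $y_i$ becomes $(y_i+z)/2$, where $z=B_s(i,j)+a_i/(M-1)$. Row $i$ has expected squared norm at most $\rho^s$, and $\mathbb Ea_i^2\le\rho^s$. Averaging over $j$ gives $\mathbb Ez^2\le C\rho^s/M$. Since $(y+z)^2/4\le y^2/3+z^2$,

$$\mathbb Ey_i(s+1)^2\le\Big(1-\frac4{3M}\Big)\mathbb Ey_i(s)^2+\frac{C\rho^s}{M^2}.$$

Thus $\mathbb Ey_i(s)^2\le C\rho^s/M$.

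Let $R_s=M\sum_{i\le k}y_i$. At most two terms change in a step, so $\mathbb E(R_{s+1}-R_s)^2\le Ck\rho^s$. As $R_s/\rho^s$ is a martingale started at zero,

$$\mathbb ER_s^2\le C\sum_{l<s}\rho^{2(s-l-1)}k\rho^l\le CV_s.$$

It remains to treat $M\sum_i a_i=V_s\,k^{-1}\sum_i\xi_i$, where $\xi_i=\theta^{n_i}/\rho^s$ has mean one. In the window, for fixed $r\in(1,2)$,

$$\mathbb E\xi_i^r=\rho^{-rs}\Big(1-\frac2M(1-\theta^r)\Big)^s=O\big((Mk)^{r-2(1-2^{-r})}\big).$$

The exponent vanishes at $r=1$, with derivative $1-\log2$. The condition $\beta>\beta_*$ is equivalent to $(1+\beta)(1-\log2)<\beta$. Hence $k^{1-r}\mathbb E\xi_i^r\to0$ for some $r>1$.

This quantity bounds $\mathbb E(\xi_i-k)_+$. By negative association, it also bounds the variance of $k^{-1}\sum_i\min(\xi_i,k)$. Therefore $k^{-1}\sum_i\xi_i\to1$ in probability. ∎

### A.3 Moment Estimates

Let $Y_s$ and $Y_s'$ be the sums of the fourth powers of the column norms and row norms of $A_s$, respectively.

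**Lemma 7.** *There is $r\in(2,3)$ such that, uniformly in the window,*

$$M^2\big(\mathbb EY_s+\mathbb EY_s'+\mathrm{Var}\,W_s\big)\to0,\qquad M^{r-1}\mathbb E\sum_{i,j}|A_s(i,j)|^r\to0.$$

*Proof.* For $2\le r\le4$, $\varepsilon>0$ and vectors $y,z$,

$$\|y+z\|^r\le(1+\varepsilon)(\|y\|^r+\|z\|^r)+C_\varepsilon\|y\|^{r/2}\|z\|^{r/2}.$$

The first term suffices when one norm is much smaller than the other, and the second suffices otherwise. Let $F_r$ be the sum of the $r$th powers of the column norms of $A_s$. With $g=2(1-(1+\varepsilon)2^{1-r})$, we get

$$\mathbb E[F_r(s+1)\mid\mathcal F_s]\le\Big(1-\frac gM\Big)F_r(s)+\frac{C}{M^2}F_{r/2}(s)^2. \tag{7}$$

First take $r=4$, with $\varepsilon$ so small that $g\ge1.73$. Put $\hat y_s=\rho^{-2s}\mathbb EY_s$ and $\hat w_s=\rho^{-2s}\mathbb EW_s^2$. The variable $W_{s+1}$ has conditional mean $\rho W_s$. Its conditional variance is at most $4Y_s/M$, because averaging columns $y,z$ lowers it by $\|y-z\|^2/2$. For large $M$, therefore,

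$$\hat y_{s+1}\le\Big(1+\frac{0.28}M\Big)\hat y_s+\frac{C_1}{M^2}\hat w_s,\qquad \hat w_{s+1}\le\hat w_s+\frac5M\hat y_s.$$

The quantity $\hat y_s+4C_1\hat w_s/M$ is initially at most $Ck$, and grows by a factor at most $1+0.3/M$ per step. Summing the second recursion gives, for all $k$ and $s$,

$$\mathbb EY_s+\mathrm{Var}\,W_s\le Ck\rho^{2s}e^{0.3s/M}. \tag{8}$$

Applying (8) with $k=1$ to each row gives the same bound for $\mathbb EY_s'$. In the window, $M^2$ times this bound is $O((Mk)^{0.3}/k)$. It tends to zero because $\beta>\beta_*>3/7$.

For the second assertion, choose $r>2$ close to $2$ and $\varepsilon$ small, so that

$$(1+\beta)g>\beta+r-1. \tag{9}$$

This is possible because at $\varepsilon=0$ the two sides agree at $r=2$, where their derivatives are $(1+\beta)\log2>1$ and $1$. Since $\beta\le1$, inequality (9) implies $g>r/2$.

Apply (7) to a single row, whose squared norm we denote by $U_s$. Hölder's inequality gives $F_{r/2}^2\le M^{2-r/2}U_s^{r/2}$. Together with (8), it also gives

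$$\mathbb EU_s^{r/2}\le(\mathbb EU_s)^{2-r/2}(\mathbb EU_s^2)^{r/2-1}\le Ce^{-g's/M},$$

where $g'=\frac r2-0.3(\frac r2-1)<g$. Solving (7), we find

$$\mathbb EF_r(s)\le e^{-gs/M}+CM^{1-r/2}e^{-g's/M}.$$

Multiply by $kM^{r-1}$ and take $s$ in the window. The first term tends to zero by (9). The second is $O\big(((Mk)^{0.3}/k)^{r/2-1}\big)=o(1)$. ∎

### A.4 Proof of Lemma 6

We work under $\mathbb Q$ and drop the index $s$. Given the pairs, $B$ is $A$ with its columns uniformly permuted. By (4),

$$S_{s+1}-S_s=-\tfrac M2\big(B_{uu}+B_{vv}-B_{uv}-B_{vu}\big).$$

Each of these four entries is marginally a uniform entry of $A$. Thus $M\,\mathbb E|S_{s+1}-S_s|^r\le CM^{r-1}\mathbb E\sum|A(i,j)|^r$, which tends to zero by Lemma 7.

Let $h$ be the vector of column sums of $B$. Expanding the square and using the vanishing row sums gives

$$M\,\mathbb E[(S_{s+1}-S_s)^2\mid\mathcal F_s]=\frac{M}{2(M-1)}\Big[M^2\sum_uB_{uu}^2+MW+M\operatorname{tr}(B^2)+\frac{S^2}M-2M\sum_uB_{uu}h_u\Big].$$

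The left side differs from $Mv_s$ by $MS^2/(M-1)^2$, which has mean $O(1/M)$. We show that the first two terms in brackets are each $V_s+o(1)$ in $L^1$, and that the other three vanish in $L^1$.

**First and second terms.** Lemma 7 gives $MW-V_s\to0$ in $L^2$. The first term is $\sum_ug(u,\sigma(u))$ with $g(i,j)=(MA(i,j))^2$, and its mean given the pairs is $MW$. Split $g$ according to whether $g\le1$. The conditional variance of the small part, by (6), and the conditional mean of the large part are both at most $2M^{-1}\sum g^{r/2}$. This has vanishing expectation by Lemma 7.

**Fourth and fifth terms.** The fourth has mean $O(1/M)$. The vector $h$ has zero sum and evolves by averaging, so $\mathbb E\|h\|^2\le k\rho^s=O(1/M)$. By Cauchy–Schwarz, the fifth term is $O(M^{-1/2})$ in $L^1$.

**Third term.** Averaging over the column permutation gives

$$\mathbb E[\operatorname{tr}(B^2)\mid A]=\frac W{M-1}-\frac{\|h\|^2}{M(M-1)}.$$

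Its absolute value is at most $W/(M-1)$, since $\|h\|^2\le MW$.

The random transposition walk has spectral gap $2/(M-1)$ [6]. Hence the variance of any function of a uniform permutation is at most $(M-1)/4$ times its mean squared change under a uniform transposition. Interchanging columns $u$ and $v$ changes $\operatorname{tr}(B^2)$ by $-2w^{\mathsf T}B^2w+(w^{\mathsf T}Bw)^2$. By Cauchy–Schwarz,

$$\sum_u\big((B^2)_{uu}\big)^2\le Y+Y',\qquad \|B^2\|^2\le W^2,\qquad \sum_{u,v}B_{uv}^4\le Y.$$

It follows that

$$\mathrm{Var}\big(\operatorname{tr}(B^2)\mid A\big)\le C\big(Y+Y'+W^2/M\big).$$

By Lemma 7, $M\operatorname{tr}(B^2)\to0$ in $L^2$. This completes the proof. ∎

## References

[1] A. Najafi, D. Nashta-ali, S. A. Motahari, M. Khani, B. H. Khalaj and H. R. Rabiee, "Fundamental limits of pooled-DNA sequencing," arXiv:1604.04735, 2016.

[2] A. Gholami, M. A. Maddah-Ali and S. A. Motahari, "Private shotgun DNA sequencing: A structured approach," arXiv:1904.00800, 2019.

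[3] M. Herring, "A probabilistic analysis of shotgun sequencing for metagenomics," arXiv:2201.05029, 2022.

[4] K. Levick and I. Shomorony, "Fundamental limits of multiple sequence reconstruction from substrings," arXiv:2305.05820, 2023.

[5] R. Arratia, D. Martin, G. Reinert and M. S. Waterman, "Poisson process approximation for sequence repeats, and sequencing by hybridization," *J. Comput. Biol.* 3, 1996.

[6] P. Diaconis and M. Shahshahani, "Generating a random permutation with random transpositions," *Z. Wahrsch. Verw. Gebiete* 57, 1981.

[7] S. Chatterjee, P. Diaconis, A. Sly and L. Zhang, "A phase transition for repeated averages," *Ann. Probab.* 50, 2022.

[8] P. Caputo, M. Quattropani and F. Sau, "Repeated block averages: Entropic time and mixing profiles," arXiv:2407.16656, 2024.

[9] A. Czumaj, "Random permutations using switching networks," *Proc. STOC*, 2015.

[10] I. Mironov, "Mixing time of the random-pair Monte shuffle," arXiv:2611.03959, 2026.

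[11] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.* 17, 1989.

[12] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.* 11, 1983.

[13] S. Janson, "Random regular graphs: Asymptotic distributions and contiguity," *Combin. Probab. Comput.* 4, 1995.

[14] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[15] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.* 22, 1951.
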